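# Recurrent Submodular Welfare with Demand Queries: Above 1 − 1/e and Below 11/16

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Recurrent Submodular Welfare, a player earns a monotone submodular reward in every round, and each element she uses is blocked for its own fixed delay. Papadigenopoulos and Caramanis obtained a $(1-\frac1e)$-approximation against a concave relaxation, and showed that this ratio is optimal for efficient algorithms with value queries. For ordinary submodular welfare, demand queries are known to break that barrier. We bound how much they help under blocking. We construct instances on which no schedule earns $\frac{11}{16}=0.6875$ of the relaxation, and we prove that reaching $\frac{11}{16}$ of the optimum takes exponentially many value and demand queries. The construction uses many scales of delays, so that no schedule can be periodic for most elements at once. In the other direction, we show that $1-\frac1e\approx0.632$ is not the answer: demand queries give a $(1-\frac1e+\delta)$-approximation (asymptotically and in expectation) for arbitrary delays and an absolute constant $\delta>0$. The main tool is a correlation gap inequality that tolerates the dependencies created by blocking.

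## 1 Introduction

Blocking constraints model actions that need to rest after use [BSSS19]. They become especially difficult when several actions are played together and the reward has diminishing returns. Elements that are valuable together may then recover at different speeds. Papadigenopoulos and Caramanis [PC21] captured this situation in the following problem.

**Problem 1.1 (Recurrent Submodular Welfare (RSW)).** We are given a set $\mathcal A$ of $k$ elements, integer delays $d_i\ge1$, and a monotone submodular function $f:2^{\mathcal A}\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. A schedule is a sequence of sets $A_1,A_2,\dots$ in which any two occurrences of element $i$ are at least $d_i$ rounds apart. The goal is to maximize $\sum_{t\le T}f(A_t)$. The optimum is denoted by $\mathrm{OPT}(T)$.

Their algorithm, *interleaved scheduling*, plays each element periodically with an independent random offset. In each round it earns, in expectation, a $1-\frac1e$ fraction of the relaxation
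$$f^+(\mathbf d^{-1})=\max\{\mathbb E f(S): S\text{ is a random set with }\mathbb P(i\in S)=1/d_i\text{ for all }i\}.\tag{CP}$$
They also prove that no polynomial-time algorithm achieves a better ratio with *value queries*, unless $\mathrm P=\mathrm{NP}$.

That hardness result leaves open what happens once (CP) can be solved. This is possible with *demand queries*, the other standard oracle for welfare problems. Such a query returns a maximizer of $f(A)-\sum_{i\in A}p_i$ for given prices $p$. We ask how much of (CP) a schedule can recover, and how well $\mathrm{OPT}(T)$ can be approximated with demand queries.

### 1.1 Related Work

For Submodular Welfare Maximization (SWM), the optimal ratio with value queries is $1-\frac1e$ [Von08, MSV08]. Feige and Vondrák [FV10] improved it by a small constant using demand queries, and recent work reaches $0.64443$ [SW26]. On the negative side, the configuration LP has an instance with ratio about $0.782$ [FV10], and beating $1-\frac1{2e}\approx0.816$ requires exponential communication [DV13]. The algorithms for SWM apply to RSW when all delays are equal, since one allocation can then be repeated. For general delays we know of no earlier ratio above $1-\frac1e$ for submodular rewards, and of no earlier lower bound for demand queries.

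Interleaved rounding originates in the work of Kleinberg and Immorlica [KI18]. Atsidakou et al. [APB+21] treat blocking with additive rewards and general feasible sets. Mendoza-Cadena et al. [MMNS26] study combinatorial pinwheel scheduling, where the gaps between plays are bounded from above.

Several of our ingredients have precedents. Our reward functions extend the hidden-set and multi-peak functions of [MSV08, DV13], allowing several overlapping peaks to be active together. Averaging over time scales is a standard device (see, e.g., [FKT14]). Our scheduling problem on a Poisson line is a relative of Hammersley's process [AD95], and our hiding argument is of $\varepsilon$-net type [HW87]. The analysis of our algorithm builds on the Poisson-clock proof of the correlation gap [CCPV07].

### 1.2 Our Contributions

We first show that the guarantee of [PC21] can be improved for every choice of delays. Our algorithm occasionally inserts a round that plays a fresh sample from the solution of (CP). The elements of that sample then restart their periodic schedules slightly early.

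**Theorem 1.2.** *There are an absolute constant $\delta>0$ and a randomized algorithm for RSW that does not know $T$ and has expected reward at least*
$$\Big(1-\frac1e+\delta\Big)T f^+(\mathbf d^{-1})-O(f(\mathcal A))\ \ge\ \Big(1-\frac1e+\delta\Big)\mathrm{OPT}(T)-O(d_{\max}f(\mathcal A)).$$
*It accesses $f$ only to solve (CP), and then uses expected time $\mathrm{poly}(k,d_{\max})$ per round.*

The difficulty is that an inserted round blocks many elements together. The other rounds therefore lose the independence on which the correlation gap relies. We prove that weak dependence of this particular kind, caused by samples from the relaxation itself, costs essentially nothing (Lemma 3.4).

Our main result limits all further improvement.

**Theorem 1.3.** *There are constants $c>0$, $d^*$ and $T_0$ such that, for infinitely many $k$, some delays $d_1,\dots,d_k\le d^*$ have the following properties.*

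1. *For some monotone submodular $f$, we have $\mathrm{OPT}(T)<\frac{11}{16}\,Tf^+(\mathbf d^{-1})$ for all $T\ge T_0$.*
2. *For every $T\ge T_0$, every randomized algorithm that makes at most $2^{ck}$ value and demand queries has expected reward less than $\frac{11}{16}\mathrm{OPT}(T)$ for some monotone submodular $f$.*

The second part is unconditional and allows the algorithm to know $T$. The proof gives a constant strictly below $\frac{11}{16}$, so an additive loss of $O(d_{\max}f(\mathcal A))$ does not change the conclusion.

Thus demand queries improve the ratio of [PC21] by a positive constant that is less than $0.056$. We do not determine this constant, and our $\delta$ is extremely small. Proofs omitted from the main text appear in Appendices B and C. Appendix A collects notation and standard tools.

## 2 Preliminaries on Submodular Functions

**The relaxation.** We use the following results of [PC21, Section 3.1]. Here $F(z)$ is the expected value of $f$ when each element $i$ is included independently with probability $z_i$.

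**Lemma 2.1 ([PC21]).** *We have $Tf^+(\mathbf d^{-1})\ge\mathrm{OPT}(T)-O(d_{\max}f(\mathcal A))$. Interleaved scheduling earns $F(\mathbf d^{-1})$ in expectation in every round.*

The separation problem for the dual of (CP) is a demand query. Hence the ellipsoid method solves (CP) in polynomial time, as in [FV10]. Demand queries break ties by a fixed order on sets.

**Subsampling.** Fix an order on the elements, and let $S_{<i}$ be the part of $S$ that precedes $i$. Submodularity gives
$$f(X)\ge\sum_{i\in X}f(i\mid S_{<i})\qquad\text{for }X\subseteq S.\tag{1}$$
In particular, if a random $X\subseteq S$ contains each element with probability at least $p$, then $\mathbb Ef(X)\ge pf(S)$. No independence is needed.

**The Poisson extension.** For $z\ge0$, let $R(z)$ contain each $i$ independently with probability $1-e^{-z_i}$. Put $P(z)=\mathbb Ef(R(z))$, so that $F\ge P$ on $[0,1]^k$. The derivative $\partial_iP(z)=\mathbb Ef(i\mid R(z))$ is nonnegative and nonincreasing in $z$. Therefore, for $v\ge0$,
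$$\langle v,\nabla P(z+v)\rangle\le P(z+v)-P(z)\le\langle v,\nabla P(z)\rangle.\tag{2}$$
The same holds for $P_X(z)=\mathbb Ef(R(z)\cup X)$, where $X$ is any independent random set.

If a random set $S$ has marginals $x$, then $\langle x,\nabla P(z)\rangle\ge\mathbb Ef(S)-P(z)$. Integrating, as in [CCPV07], gives
$$\mathbb Ef(S)-P(z+sx)\le e^{-s}\big(\mathbb Ef(S)-P(z)\big)\qquad(s\ge0).\tag{3}$$

## 3 Beating 1 − 1/e with Demand Queries

We begin with an informal calculation that explains the design. It is not used in the proofs.

**Remark 3.1.** Inserting samples of (CP) into an interleaved schedule only breaks even. Suppose that a sample has value $1$, and that independent play at $b$ times the maximum rate earns $1-e^{-b}$. An inserted round earns $\frac1e$ more than an average round. However, each of its elements forfeits two regular plays, while an average round consumes one. The extra unit costs $\frac1e$, the derivative of $1-e^{-b}$ at $b=1$. To gain, the elements must also change their offsets.

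Fix a large absolute constant $N\in\mathbb N$ and put
$$\rho=\frac1N,\quad r=\frac1{N+1},\quad B=N^3,\quad D=8N^5,\quad G=3(N+1),\quad\eta=\frac1{50}.$$
Assume for now that all delays are at least $D$. Let $\ell_i$ be the smallest even integer that is at least $d_i/(1+\rho)+2B$, and let $x_i=1/((1+\rho)\ell_i)$. Then $\rho x_i\ell_i=r$ and $1-\rho^2\le x_id_i\le1$.

Sample a set from the solution of (CP) and keep each of its elements $i$ with probability $x_id_i$. The resulting distribution $\mathcal S$ has marginals $x$. By (1),
$$\mathbb E_{S\sim\mathcal S}f(S)\ge(1-\rho^2)f^+(\mathbf d^{-1}).\tag{4}$$

**Algorithm 3.2 (realigned-submodular).** On a virtual time axis $\mathbb R$, generate *requests* $(\tau,S)$. The times $\tau$ form a Poisson process of rate $\rho$, and the sets $S\sim\mathcal S$ are independent. A request is *for $i$* if $i\in S$. Given the requests, each element $i$ acts independently as follows, with $\ell=\ell_i$.

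With probability $6\rho$, it ignores all requests and plays at the integers in a uniformly random residue class modulo $\ell$. Otherwise, at each request for $i$, at time $\tau$, it does the following.

1. It plays in this request, unless another request for $i$ lies in $(\tau-\ell,\tau)$.
2. It sets $t_0=\lceil\tau\rceil+\ell$ and draws $\phi\in\{0,\dots,\ell-1\}$ and $\phi'\in\{0,\dots,\ell/2-1\}$ uniformly.
3. With probability $1-\eta$, it plans the times $t_0+\phi+j\ell$ for $j\ge0$. With probability $\eta$, it plans $t_0+\phi'+j\ell$ for $0\le j<G$ and $t_0+\phi+j\ell$ for $j>G$.
4. It plays at each planned time $t$ such that the next request for $i$ after $\tau$ comes later than $t+\ell$.

For $j=0,1,\dots$, the virtual block $(jB,(j+1)B]$ becomes $B+N^2$ actual rounds. Its $B$ integer times and its first $N^2$ requests receive one round each. Further requests are skipped, and unused rounds are idle.

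It suffices to generate requests from time $-(G+2)\max_i\ell_i$ onward, because older requests leave a uniform offset. A lookahead of $B+\max_i\ell_i$ also suffices. This gives the stated running time.

### 3.1 Correctness and approximation guarantee

**Fact 3.3.** *The schedule respects the delays.*

*Proof.* By construction, any two plays of $i$ are at least $\ell_i$ apart in virtual time. At least $\ell_i/B-2$ whole blocks lie between them. These occupy at least $(1+\rho)(\ell_i-2B)\ge d_i$ rounds. ∎

Fix an integer time $t$. Let $I_i$ indicate that no request for $i$ lies in $(t-\ell_i,t+\ell_i]$. Let $\tau_i$ be the time of the last request for $i$ at or before $t-\ell_i$, and put $Z_i=\rho x_i(t-\ell_i-\tau_i)$. Then $Z_i$ is a standard exponential variable independent of $I_i$. Also $\mathbb EI_i=e^{-\theta}$, where $\theta=2r$.

These variables are dependent across elements. The next lemma recovers the bound that (3) gives for independent elements.

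**Lemma 3.4 (Correlation gap under requests).** *Suppose $\theta\le\frac1{100}$ and $0<x_i\le\xi\le\frac1{10}$ for all $i$. Let $w:[0,\infty)\to[0,\infty)$ be measurable and constant on $[4,\infty)$, with $\sup w-\inf w\le\frac1{25}$. Put $\bar w=\int_0^\infty w(\alpha)e^{-\alpha}d\alpha$. Suppose $u\ge(e^{e\theta}-1)\bar w$ and $b:=u+\bar w\in[0.9,1]$. Then the random vector $z_i=x_i\big(u+e^\theta I_i\,w(Z_i)\big)$ satisfies*
$$\mathbb EP(z)\ge(1-e^{-b+\xi})\,\mathbb E_{S\sim\mathcal S}f(S).$$

**Lemma 3.5.** *For a suitable $N$ there is $\delta_0>0$ with the following property. If all delays are at least $D$, then every block of Algorithm 3.2 has expected average reward at least $(1-\frac1e+\delta_0)f^+(\mathbf d^{-1})$.*

*Proof.* Normalize $\mathbb E_{S\sim\mathcal S}f(S)=1$.

*Request rounds.* Given a request $(\tau,S)$, each $i\in S$ decides to play in it with probability $(1-6\rho)e^{-r}\ge1-7\rho$. Whether the request is skipped does not depend on $S$. The number of requests in a block is Poisson with mean $N^2$, so at most $N=\rho N^2$ are skipped in expectation. By (1) and the Mecke formula (Appendix A), the request rounds of a block earn at least $(1-8\rho)N^2$ in expectation.

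*Integer times.* For $0\le s<G$, let $W(s)=1$ if the fractional part of $s$ is below $\frac12$, and $W(s)=-1$ otherwise. Let $W=-1$ on $[G,G+1)$ and $W=0$ afterwards. Given the requests, the elements play at time $t$ independently, with probabilities
$$z_i=\frac1{\ell_i}\Big(6\rho+(1-6\rho)\,I_i\,\big(1+\eta W(Z_i/r)\big)\Big).$$
This has the form required by Lemma 3.4, with
$$u=6\rho(1+\rho),\qquad w(\alpha)=e^{-\theta}(1+\rho)(1-6\rho)\big(1+\eta W(\alpha/r)\big).$$
Summing a geometric series and using $rG=3$, we get
$$\mathbb EW(Z_i/r)=(1-e^{-3})\tanh(r/4)-e^{-3}(1-e^{-r})=c_0\rho+O(\rho^2),$$
where $c_0=(1-5e^{-3})/4>0$. Hence $b=1-\rho+\eta c_0\rho+O(\rho^2)$. Since $2e<6$, all hypotheses of Lemma 3.4 hold for large $N$, with $\xi=\rho^2$. The expected reward at time $t$ is therefore $\mathbb EF(z)\ge\mathbb EP(z)\ge1-e^{-b+\xi}$.

The expected average reward of a block is thus at least
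$$\frac{\rho(1-8\rho)+1-e^{-b+\xi}}{1+\rho}=1-\frac1e+\frac{\eta c_0}{e}\rho-O(\rho^2).$$
By (4), passing to $f^+(\mathbf d^{-1})$ loses another $O(\rho^2)$. The implied constants are absolute, so a large fixed $N$ proves the claim. ∎

*Proof of Theorem 1.2.* Normalize $f^+(\mathbf d^{-1})=1$, and let $S^*$ be a sample from the solution of (CP). Call $i$ *short* if $d_i<D$. Let $\sigma$ be the expected value of the short part of $S^*$, and let $x^{\rm sh}$ be the marginals of that part.

The rest of $S^*$ has expected value at least $1-\sigma$. By Lemma 3.5, Algorithm 3.2 on the elements that are not short earns at least $1-\frac1e+\delta_0-\sigma$ per round.

Interleaved scheduling does well when $\sigma$ is large. For short $i$ we have $-\ln(1-1/d_i)\ge(1+\frac1{2D})/d_i$. Put $\kappa=1-e^{-1/(2D)}$. Applying (3) twice gives
$$F(\mathbf d^{-1})\ge P\Big(\frac{x^{\rm sh}}{2D}+\mathbf d^{-1}\Big)\ge1-\frac1e\Big(1-P\Big(\frac{x^{\rm sh}}{2D}\Big)\Big)\ge1-\frac1e+\frac{\kappa\sigma}e.$$

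Run Algorithm 3.2 with probability $\kappa/6$, and interleaved scheduling otherwise. In the resulting bound the coefficient of $\sigma$ is nonnegative, so we may take $\delta=\kappa\delta_0/6$. An incomplete last block loses $O(f(\mathcal A))$. Lemma 2.1 gives the second inequality of the theorem. ∎

## 4 The 11/16 Barrier

We construct a function that is close to $1$ on a family of random *peaks*. The family contains exponentially many decoys, which fit the delays on average but cannot be scheduled. It may also contain the sets of one hidden feasible schedule.

### 4.1 The instance

Fix a small $\varepsilon>0$. Put $H_0=\ln(1/\varepsilon)$ and $M=\lceil2(H_0+3)/\varepsilon\rceil$. Then choose, in this order, a small $\iota>0$, a large integer $K$ and a large integer $d_0$. Let $L=K^2$.

There are $L$ *levels*. Level $\ell\in[L]$ has delay $d^{(\ell)}=d_0K^{4\ell}$ and contains $d^{(\ell)}m/L$ elements. Only $m$, a multiple of $L$, tends to infinity, so $k=\Theta(m)$. Put $T_1=Kd^{(L)}$.

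**The peaks.** In a *planted schedule* $(S_1,\dots,S_{T_1})$, each element independently follows a stationary renewal process. If its delay is $d$, its gaps are uniform on $\{d,\dots,d+\lfloor\varepsilon d\rfloor\}$. This schedule is feasible, and for $t<t'$,
$$\frac1{(1+\varepsilon)d}\le\mathbb P(i\in S_t)\le\frac1d,\qquad\mathbb P(i\in S_t\cap S_{t'})\le\frac1{\varepsilon d^2}.\tag{5}$$
For the last bound, note that at most one earlier play can reach $t'$ in one gap. It does so with probability at most $1/(\varepsilon d)$.

A *group* consists of the sets at $M$ uniformly chosen distinct times of a fresh planted schedule. The *decoy family* $\mathcal D$ is the union of $n=(M+1)\lceil2^{c_1k}\rceil$ independent groups, where $c_1>0$ is a small constant chosen last. The *hidden family* $\mathcal H$ consists of all sets of one further planted schedule.

Call a family *regular* if its sets have sizes in $[(1-2\varepsilon)m,(1+\varepsilon)m]$ and pairwise intersections of size at most $\iota m$. By (5), Hoeffding's inequality and a union bound, $\mathcal D\cup\mathcal H$ is regular with high probability.

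**The reward.** For a set $A$ and peaks $C,C'$, write
$$b=\frac{|A|}m,\qquad a_C=\frac{|A\cap C|}m,\qquad\tilde a_C=\min\{(a_C-\varepsilon)_+,1\},\qquad o_{CC'}=\frac{|A\cap C\cap C'|}m.$$
Let $\psi(a)=-\ln(1-a)-a$. Let $\chi$ be a smooth nondecreasing function that equals $0$ on $[0,\varepsilon/2]$ and $1$ on $[\varepsilon,\infty)$. For a family $\mathcal C$, define
$$H_{\mathcal C}(A)=b+\sum_{C\in\mathcal C}\psi\big((1-\varepsilon)\tilde a_C\big)+\frac M{\varepsilon^2}\sum_{\{C,C'\}\subseteq\mathcal C}\chi(a_C)\chi(a_{C'})\,(\iota^2-o_{CC'}^2)_+,$$
$$f_{\mathcal C}(A)=1-\exp\big(-\min\{H_{\mathcal C}(A),H_0\}\big).$$
The last sum ranges over pairs of distinct peaks. Its value is negligible, but it restores submodularity where peaks overlap. All terms are nonnegative, so $f_{\mathcal C}$ can only increase when peaks are added.

**Lemma 4.1.** *If $\mathcal C$ is regular, then $f_{\mathcal C}$ is monotone and submodular, $f_{\mathcal C}(\emptyset)=0$, and $f_{\mathcal C}(C)\ge1-4\varepsilon$ for all $C\in\mathcal C$. Moreover, for every $A$ there is $J\subseteq\mathcal C$ with $|J|\le M$ such that $f_{\mathcal C}(A)=f_J(A)$, $\sum_{C\in J}\tilde a_C\le b$, and*
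$$f_{\mathcal C}(A)\le1-e^{-b}\prod_{C\in J}(1-\tilde a_C)e^{\tilde a_C}+\varepsilon.\tag{6}$$

### 4.2 The integrality gap

To do well, a schedule must have large overlaps with peaks. We show that a typical element sees the peaks that contain it arrive like a Poisson process. This leads to a one-element problem that can be solved exactly. For $j\in\{0,1\}$, let
$$\gamma_j(\lambda)=j+\frac\lambda{j+1+\lambda}.$$

**Lemma 4.2.** *Let $\Pi$ be a Poisson process of rate $\lambda\le M$, and let $j\in\{0,1\}$. Let $X$ range over the subsets of $[0,\tau]$ whose points are at least $1$ apart. As $\tau\to\infty$, uniformly in $\lambda$,*
$$\mathbb E\max_X\big(j|X|+|X\cap\Pi|\big)\le\big(\gamma_j(\lambda)+o(1)\big)\tau.$$

The case $j=0$ limits how many arrivals can be served. The case $j=1$ also accounts for the plays lost while waiting for them.

In this section, a *request* is a pair $(t,C)\in[T_1]\times\mathcal D$.

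**Lemma 4.3.** *With high probability, $\mathcal D$ has the following property. For every schedule $(A_t)_{t\le T_1}$, every set $\mathcal Q$ of requests with at most $M$ in each round, and $j\in\{0,1\}$,*
$$\frac1{T_1}\sum_{(t,C)\in\mathcal Q}a_C(A_t)+\frac j{T_1}\sum_tb(A_t)\le\gamma_j\Big(\frac{|\mathcal Q|}{T_1}\Big)+\varepsilon.$$

**Remark 4.4.** The lemma fails with a single delay $d$. Cycling through $d$ independent peaks gives average overlap about $1-\frac1e$, which exceeds $\gamma_0(1)=\frac12$. With many levels, each repetition of a peak can be tuned to only one of them.

**Lemma 4.5.** *If $\mathcal D$ is regular and satisfies Lemma 4.3, then for $f_{\mathcal D}$ we have $\mathrm{OPT}(T_1)\le(0.6872+2\varepsilon)T_1$.*

*Proof.* Put $\beta=0.35$ and
$$\Phi(a)=\beta\int_0^{1-\beta}\frac{(a-v)_+}{(1-v)^2}\,dv.$$
Then $\Phi(a)=\beta\psi(a)$ for $a\le1-\beta$, and $\Phi(a)=(1-\beta)(a-1)-\beta\ln\beta$ for larger $a$. We claim that, for numbers $a_h\in[0,1]$ with sum at most $b$,
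$$1-e^{-b}\prod_h(1-a_h)e^{a_h}\le1-\beta+\beta\ln\beta+\beta b+\sum_h\Phi(a_h).\tag{7}$$
If all $a_h\le1-\beta$, this is the tangent bound $1-e^{-y}\le1-\beta+\beta\ln\beta+\beta y$ at $y=b+\sum_h\psi(a_h)$. If, say, $a_1>1-\beta$, the left side is at most $a_1+(1-a_1)(b-a_1)$. The right side is then at least $a_1+\beta(b-a_1)$. This proves (7).

Fix a schedule, and let $J_t$ be given by Lemma 4.1 for $A_t$. Write
$$\bar b=\frac1{T_1}\sum_tb(A_t),\qquad\Gamma(v)=\frac1{T_1}\sum_t\sum_{C\in J_t}(\tilde a_C(A_t)-v)_+.$$
Apply Lemma 4.3 to the requests $(t,C)$ with $C\in J_t$ and $\tilde a_C(A_t)>v$. Maximizing $\gamma_j(\lambda)-v\lambda$ over $\lambda\ge0$ gives
$$\Gamma(v)\le(1-\sqrt v)^2+\varepsilon\quad(v\le1),\qquad\Gamma(v)\le1-\bar b+(1-\sqrt{2v})^2+\varepsilon\quad(v\le\tfrac12).$$
By (6) and (7), the average reward is at most
$$1-\beta+\beta\ln\beta+\beta\bar b+\beta\int_0^{1-\beta}\frac{\Gamma(v)}{(1-v)^2}\,dv+\varepsilon.$$
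Use the second bound on $\Gamma$ for $v\le\frac12$ and the first for larger $v$. Since $\int_0^{1/2}(1-v)^{-2}dv=1$, the terms in $\bar b$ cancel. What remains is at most
$$1+\beta\ln\beta+\beta\left(\int_0^{1/2}\frac{(1-\sqrt{2v})^2}{(1-v)^2}\,dv+\int_{1/2}^{0.65}\frac{dv}{(1+\sqrt v)^2}\right)+2\varepsilon.$$
Expanding $(1-v)^{-2}$ shows that the first integral equals $\sum_{h\ge0}2^{-h}/((2h+3)(2h+4))<0.107$. The second integrand is convex, so the trapezoid rule bounds its integral by $0.049$. Finally, $1+0.35\ln0.35+0.35\cdot0.156<0.6872$. ∎

### 4.3 Hardness for demand queries

A query can depend on at most $M$ hidden peaks at a time. The decoys imitate any $M$ of them, and this suffices to hide the schedule.

**Lemma 4.6.** *With high probability, $\mathcal D$ has the following property. For every value or demand query, the probability over $\mathcal H$ that $\mathcal D\cup\mathcal H$ is regular and that $f_{\mathcal D}$ and $f_{\mathcal D\cup\mathcal H}$ give different answers is at most $T_1^M/\sqrt n$.*

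*Proof of Theorem 1.3.* By Hoeffding's inequality over the groups, with high probability each element $i$ lies in at most a $(1+\varepsilon)/d_i$ fraction of the decoys. Fix a regular $\mathcal D$ that has this property, satisfies Lemmas 4.3 and 4.6, and makes $\mathcal D\cup\mathcal H$ regular with probability at least $\frac12$.

Let $T\ge T_0:=T_1/\varepsilon$. Splitting the horizon into windows of length $T_1$ and applying Lemma 4.5, every schedule earns at most $(0.6872+O(\varepsilon))T$ under $f_{\mathcal D}$.

*Part 1.* Take a uniformly random decoy with probability $1/(1+\varepsilon)$, and the empty set otherwise. The marginals are at most $\mathbf d^{-1}$. By monotonicity and Lemma 4.1, $f_{\mathcal D}^+(\mathbf d^{-1})\ge1-5\varepsilon$.

*Part 2.* Draw $\mathcal H$ conditioned on the regularity of $\mathcal D\cup\mathcal H$, and use the reward $f_{\mathcal D\cup\mathcal H}$. Repeating the hidden schedule, with $d^{(L)}=T_1/K$ idle rounds between repetitions, shows that $\mathrm{OPT}(T)\ge(1-O(\varepsilon))T$.

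Fix the algorithm's random bits and run it on $f_{\mathcal D}$. Its queries and output sets do not depend on $\mathcal H$. Take $c=c_1/3$. By Lemma 4.6, with probability $1-o(1)$ all answers are the same under $f_{\mathcal D\cup\mathcal H}$, and so is the output. By the same lemma, each output set has the same value under both functions with probability $1-o(1)$. All values lie in $[0,1]$, so the expected reward is at most $(0.6872+O(\varepsilon)+o(1))T$. After averaging over the random bits, some $\mathcal H$ attains this bound.

Both parts follow for small $\varepsilon$, since $0.6872<\frac{11}{16}$. ∎

## Conclusion and Further Directions

The worst-case asymptotic ratio between RSW and its concave relaxation lies strictly between $1-\frac1e$ and $\frac{11}{16}$. So does the best ratio attainable with polynomially many value and demand queries.

The exact constants remain open. A version of Lemma 3.4 that permits frequent requests and large changes of offset would give a much better algorithm. It would also be interesting to know how much easier RSW is for coverage functions, which our lower bound does not address.

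## References

- [AD95] D. Aldous and P. Diaconis. Hammersley's interacting particle process and longest increasing subsequences. *Probability Theory and Related Fields*, 1995.
- [APB+21] A. Atsidakou, O. Papadigenopoulos, S. Basu, C. Caramanis, and S. Shakkottai. Combinatorial blocking bandits with stochastic delays. arXiv:2105.10625.
- [BSSS19] S. Basu, R. Sen, S. Sanghavi, and S. Shakkottai. Blocking bandits. NeurIPS 2019.
- [CCPV07] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. IPCO 2007.
- [DV13] S. Dobzinski and J. Vondrák. Communication complexity of combinatorial auctions with submodular valuations. SODA 2013.
- [FKT14] U. Feige, T. Koren, and M. Tennenholtz. Chasing ghosts: competing with stateful policies. FOCS 2014.
- [FV10] U. Feige and J. Vondrák. The submodular welfare problem with demand queries. *Theory of Computing*, 2010.
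- [HW87] D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.
- [KI18] R. Kleinberg and N. Immorlica. Recharging bandits. FOCS 2018.
- [LP17] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- [MMNS26] M. Mendoza-Cadena, A. Merino, M. A. Nielsen, and K. Schewior. Combinatorial perpetual scheduling: existence and computation of low-height schedules. arXiv:2602.11826.
- [MSV08] V. Mirrokni, M. Schapira, and J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. EC 2008.
- [PC21] O. Papadigenopoulos and C. Caramanis. Recurrent submodular welfare and matroid blocking bandits. arXiv:2102.00321.
- [SW26] An improved algorithm for the submodular welfare problem with demand queries. arXiv:2612.30915.
- [Von08] J. Vondrák. Optimal approximation for the submodular welfare problem in the value oracle model. STOC 2008.

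## A Technical Notation and Standard Tools

We write $f(i\mid X)=f(X\cup\{i\})-f(X)$, $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. Products, quotients and absolute values of vectors are taken coordinatewise. "With high probability" refers to $m\to\infty$.

Hoeffding's inequality states that a sum of $n$ independent $[0,1]$-valued variables deviates from its mean by $s$ or more with probability at most $2e^{-2s^2/n}$.

Let $\omega$ be a Poisson process with finite intensity measure $\nu$, and let $\Psi$ be bounded. We use the *Mecke formula* [LP17, Chapter 4]:
$$\mathbb E\sum_{q\in\omega}\Psi(q,\omega-q)=\mathbb E\int\Psi(q,\omega)\,d\nu(q).$$
If $\nu=\nu_0+\kappa\nu_1$, we also use the *perturbation formula* [LP17, Chapter 19]:
$$\frac d{d\kappa}\mathbb E\Psi(\omega)=\mathbb E\int\big(\Psi(\omega+q)-\Psi(\omega)\big)\,d\nu_1(q).$$

## B Beating 1 − 1/e: Omitted Proofs

*Proof of Lemma 3.4.* Normalize $\mathbb E_{S\sim\mathcal S}f(S)=1$. We grow the vector $z$ from $0$, starting with extra blocking that is gradually removed. The gain from removing it will pay for the dependence between elements.

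**Step 1: The interpolation.** For $s\in[0,1]$, let $\theta_s=\theta e^{1-s}\le0.03$. To the real requests add an independent Poisson process of *phantom* requests, with rate $(e^{1-s}-1)\rho$ and sets drawn from $\mathcal S$. Let $\omega$ be the combined process and $\nu$ its intensity.

A request for $i$ at time $\tau$ is *near* for $i$ if $\tau\in(t-\ell_i,t+\ell_i]$. It is *far* for $i$ if it is real and $\tau\le t-\ell_i$. For a near or far request $q$, let $\alpha_i(q)$ be the $\nu$-measure of the near and far requests for $i$ that are later than $q$. For $q\in\omega$, these numbers form a Poisson process of rate $1$ on $[0,\infty)$. The near requests are those with $\alpha_i(q)<\theta_s$.

Let $\alpha_i^*$ be the smallest of these numbers, and let $U=\{i:\alpha_i^*\ge\theta_s\}$. Define
$$y(\alpha)=\begin{cases}u,&\alpha<\theta_s,\\u+e^{\theta_s}w(\alpha-\theta_s),&\alpha\ge\theta_s,\end{cases}\qquad Y_i=y(\alpha_i^*),\qquad z=s\,xY,\qquad V(s)=\mathbb EP(z).$$
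Then $\mathbb EY_i=b$ and $V(0)=0$, and $V(1)$ is the quantity in the lemma. It suffices to prove that $V'\ge(b-\xi)(1-V)$.

The hypotheses give $e^{\theta_s}\bar w\le b$. They also show that $y$ varies by at most $\frac1{20}$ on $[\theta_s,\infty)$, so $0\le y-u\le1.05$. Since $y$ is constant on $[\theta_s+4,\infty)$, only requests in a bounded time window matter.

Put $g=\nabla P(z)$. For an additional request $q$, let $z^\circ$ be obtained from $z$ by lowering $z_i$ to $sux_i$ whenever $q$ is near for $i$. Define
$$\pi(q)=P(z)-P(z^\circ)-\langle z-z^\circ,g\rangle.$$
The derivative of $V$ has three terms.

- The factor $s$ contributes $\mathbb E\langle xY,g\rangle$.
- The factor $e^{\theta_s}$ contributes $-\theta_s\mathbb E\langle z-sux,g\rangle=-\mathbb E\int\langle z-z^\circ,g\rangle\,d\nu$.
- The phantom rate has derivative $-e^{1-s}\rho$, which is minus the total rate. By the perturbation formula, it contributes $\mathbb E\int(P(z)-P(z^\circ))\,d\nu$.

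Hence
$$V'=\mathbb E\langle xY,g\rangle+\mathbb E\int\pi(q)\,d\nu(q).\tag{8}$$

**Step 2: A covariance identity.** For a standard exponential variable $\alpha^*$, let $\mu(\alpha)=\mathbb E[y(\alpha^*)\mid\alpha^*>\alpha]$ and $\varphi=y-\mu$. We have $\mu(0)=b$ and $d\mu/d\alpha=-\varphi$ almost everywhere. Therefore
$$Y_i-b=\varphi(\alpha_i^*)-\int_0^{\alpha_i^*}\varphi(\alpha)\,d\alpha.$$
For $\alpha<\theta_s$ we have $\varphi(\alpha)=-e^\alpha\bar w\in[-b,0]$. For $\alpha\ge\theta_s$ we have $|\varphi(\alpha)|\le\frac1{20}$, and $\varphi$ vanishes beyond $\theta_s+4$.

Call an additional request $q$ *decisive* for $i$ if it is near or far for $i$ and $\alpha_i(q)<\alpha_i^*$. Put $\varphi_i=\varphi(\alpha_i(q))$ in that case, and $\varphi_i=0$ otherwise. A prime on a vector denotes its value at $\omega+q$. The Mecke formula gives
$$\mathbb E\langle xY,g\rangle=b\,\mathbb E\langle x,g\rangle+\mathbb E\int\langle x\varphi,g'-g\rangle\,d\nu.\tag{9}$$

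**Step 3: The slack in the usual argument.** Let $f_z(X)=P_X(z)-P(z)$. This function is monotone and submodular, and $f_z(\{i\})=g_i$. Order the elements so that those outside $U$ come first. For a fresh $S\sim\mathcal S$, put
$$h_i=\mathbb E[f_z(i\mid S_{<i})\mid i\in S],\qquad n_i=g_i-h_i\ge0.$$
Then
$$\langle x,h\rangle=\mathbb E_Sf_z(S)\ge1-P(z).\tag{10}$$

For a fixed set $S$, let $Q=S\cap(\hat S\cup R(x))$, where $\hat S\sim\mathcal S$ and $R(x)$ are fresh and independent. Define $\Delta_i(S)=g_i-\mathbb E_Qf_z(i\mid Q)\ge0$. Submodularity gives
$$f_z(S)-f_z(S\setminus U)\le\sum_{i\in Q\cap U}g_i+\sum_{i\in S\cap U}f_z(i\mid Q).$$
Now average over $S\sim\mathcal S$ and $Q$. By our choice of order, the left side becomes $\sum_{i\in U}x_ih_i$. Also $\mathbb P(i\in Q)\le2\xi x_i$. Thus
$$\mathbb E_S\sum_{i\in S\cap U}\Delta_i(S)\le\sum_{i\in U}x_i(n_i+2\xi g_i).\tag{11}$$

**Step 4: The effect of one request.** Fix $\omega$ and $q=(\tau,S)$, and write $\Delta=\Delta(S)$. Let $v=z'-z^\circ$. This vector is supported on elements for which $q$ is far and decisive, and $|v|\le x/20$.

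Put $a=\varphi_-+v_-/x$. Then $a_i=0$ unless $q$ is decisive for $i$. Moreover, $a_i\le b\le1$ if $q$ is near for $i$, and $a_i\le\frac1{10}$ if it is far.

Form $X$ by keeping each $i\in\hat S$ independently with probability $a_i$, so that $X\subseteq S\cap\hat S$. Let $\bar z=z+v_+$. Then $\bar z-z'=z-z^\circ+v_-\ge0$. Since $v_+\le x\mathbf 1_S$, the definition of $\Delta$ gives
$$\nabla P(\bar z)\ge\nabla P_X(\bar z)\ge g-\Delta.\tag{12}$$
Apply (1) to $f_{z'}$, and then use (2), (12) and submodularity:
$$\begin{aligned}P(z')+\langle xa,h'\rangle\le P_X(z')&\le P_X(\bar z)-\langle\bar z-z',g-\Delta\rangle\\&\le P(z)+\langle v_++xa,g\rangle-\langle z-z^\circ+v_-,g-\Delta\rangle.\end{aligned}$$
Next, $z^\circ+v_+=z'+v_-\le\bar z$. So (2) and (12) also give
$$P(z^\circ)+\langle v_+,g-\Delta\rangle\le P(z'+v_-)\le P(z')+\langle v_-,g'\rangle.$$
Add these two inequalities. Using $h'=g'-n'$, $xa-v_-=x\varphi_-$ and $z-z^\circ+|v|=|z'-z|$, we obtain
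$$\langle x\varphi_-,g'-g\rangle\le\pi(q)+\langle xa,n'\rangle+\langle|z'-z|,\Delta\rangle.$$
Finally, $z'\le\bar z$ implies $g'\ge g-\Delta$. Therefore
$$\pi(q)+\langle x\varphi,g'-g\rangle\ge-\langle xa,n'\rangle-\big\langle|z'-z|+x\varphi_+,\Delta\big\rangle.\tag{13}$$

**Step 5: Summing over requests.** For each $i$, only one $q\in\omega$ is decisive relative to $\omega-q$. That request is far exactly when $i\in U$. The Mecke formula therefore gives
$$\mathbb E\int\langle xa,n'\rangle\,d\nu\le\mathbb E\Big[b\sum_{i\notin U}x_in_i+\frac1{10}\sum_{i\in U}x_in_i\Big].\tag{14}$$

The weight $|z_i'-z_i|+x_i(\varphi_i)_+$ vanishes unless $i\in S\cap U$ and $q$ is decisive for $i$. It is at most $1.05x_i$ when $\alpha_i(q)<\theta_s$, and at most $x_i/10$ when $\theta_s\le\alpha_i(q)<\theta_s+4$. It is zero afterwards.

For a fixed $S\ni i$, integrating over the time and kind of $q$ amounts to integrating against $d\alpha/x_i$. The weight thus has integral at most $1.05\theta_s+0.4\le\frac12$. By (11) and $g=h+n$,
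$$\int\big\langle|z'-z|+x\varphi_+,\Delta\big\rangle\,d\nu\le\Big(\frac12+\xi\Big)\sum_{i\in U}x_in_i+\xi\langle x,h\rangle.\tag{15}$$

Combine (8), (9) and (13)–(15). Since $\frac1{10}+\frac12+\xi\le b$, we get
$$V'\ge b\,\mathbb E\langle x,g-n\rangle-\xi\,\mathbb E\langle x,h\rangle=(b-\xi)\,\mathbb E\langle x,h\rangle.$$
By (10), this is at least $(b-\xi)(1-V)$. ∎

## C The 11/16 Barrier: Omitted Proofs

### C.1 The reward function

*Proof of Lemma 4.1.* Extend $b$, $a_C$ and $o_{CC'}$ linearly to $[0,1]^k$, and consider the region $b\le H_0+1$. Call a peak *active* if $a_C\ge\varepsilon/2$. If $M$ peaks were active, we would have $b\ge M\varepsilon/2-M^2\iota>H_0+1$. So fewer than $M$ are active. Regularity gives $a_C\le1+\varepsilon$ and $o_{CC'}\le\iota$.

Write $\zeta(a)=\psi((1-\varepsilon)(a-\varepsilon)_+)$. The identity $\psi''=(1+\psi')^2$ gives
$$\sqrt{\zeta''}+\varepsilon\le1+\zeta'\qquad\text{and}\qquad\zeta''\le\varepsilon^{-2}\qquad\text{on }[0,1+\varepsilon]\setminus\{\varepsilon\}.$$
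Let $H_i=m\,\partial_iH_{\mathcal C}$ and $H_{ij}=m^2\partial_i\partial_jH_{\mathcal C}$. With implied constants depending only on $\varepsilon$,
$$H_i=1+\sum_{C\ni i}\zeta'(a_C)+O(\iota),$$
$$H_{ij}=\sum_{C\ni i,j}\zeta''(a_C)-\frac{2M}{\varepsilon^2}\sum_{\{C,C'\}:\,i,j\in C\cap C'}\chi(a_C)\chi(a_{C'})+O(\iota).$$
In particular $H_i>0$. We claim that $H_{ij}\le H_iH_j$ for small $\iota$. Count the peaks that contain both $i$ and $j$ and have $a_C>\varepsilon$.

- If there are none, then $H_{ij}\le O(\iota)$, while $H_iH_j\ge1-O(\iota)$.
- If $C$ is the only one, then $H_{ij}\le\zeta''(a_C)+O(\iota)$, while $H_iH_j\ge(\sqrt{\zeta''(a_C)}+\varepsilon/2)^2$.
- If there are at least two, then $H_{ij}\le M/\varepsilon^2-2M/\varepsilon^2+O(\iota)<0$.

The gradient of $H_{\mathcal C}$ is Lipschitz, so the points with $a_C=\varepsilon$ cause no difficulty. Thus $1-e^{-H_{\mathcal C}}$ is monotone and submodular in the region. Truncation from above preserves both properties. Since $H_{\mathcal C}\ge b$, the truncated function is constant once $b\ge H_0$. Hence $f_{\mathcal C}$ is monotone and submodular everywhere. Clearly $f_{\mathcal C}(\emptyset)=0$.

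For $A=C$, let $a'=(1-\varepsilon)\tilde a_C\ge1-4\varepsilon$. Then $H_{\mathcal C}(C)\ge a'+\psi(a')=-\ln(1-a')$, so $f_{\mathcal C}(C)\ge1-4\varepsilon$.

For the last assertion, take $J=\emptyset$ if $b>H_0$. Otherwise let $J$ consist of the active peaks. In both cases $f_{\mathcal C}(A)=f_J(A)$. Since $M\iota\le\varepsilon$, at least $m\tilde a_C$ elements of $A\cap C$ lie in no other member of $J$. This gives $\sum_{C\in J}\tilde a_C\le b$. The pair terms contribute at most $M^3\iota^2/\varepsilon^2\le\varepsilon$ to $H_J$, which proves (6). ∎

### C.2 Scheduling on a Poisson line

*Proof of Lemma 4.2.* Fix $\lambda>0$. For $j=0$, it is optimal to take the earliest available point of $\Pi$ each time. The gaps are independent with mean $1+1/\lambda$, which gives the rate $\gamma_0(\lambda)$.

For $j=1$, call $|X|+|X\cap\Pi|$ the *weight* of $X$. Set $U_{-1}=U_0=-1$. Let $U_h$ be the first point of $\Pi$ in $[U_{h-2}+1,U_{h-1}+1)$, or $U_{h-1}+1$ if there is none.

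Every feasible $X\subseteq[0,\infty)$ of weight at least $h\ge1$ has $\max X\ge U_h$. To see this, remove the last point and use induction. If that point is outside $\Pi$, it is at least $U_{h-1}+1$. Otherwise it is a point of $\Pi$ that is at least $U_{h-2}+1$.

The intervals inspected in successive steps are adjacent and disjoint, and each is determined by the earlier steps. Therefore $g_h=U_h-U_{h-1}\in[0,1]$ is a Markov chain with
$$g_h=\min\{1,\,1-g_{h-1}+E_h\},$$
where the $E_h$ are independent exponential variables of rate $\lambda$.

Consider the law with an atom of mass $1/(1+\lambda)$ at $1$ and density $\lambda/(1+\lambda)$ on $(0,1)$. It is stationary. Indeed, if $g_{h-1}$ has this law, then for $y<1$,
$$\mathbb P(g_h\le y)=\frac1{1+\lambda}\Big(1-e^{-\lambda y}+\lambda\int_0^y(1-e^{-\lambda v})\,dv\Big)=\frac{\lambda y}{1+\lambda}.$$
From every state, the chain moves to $1$ with probability at least $e^{-\lambda}$. Hence, almost surely, $U_h/h$ tends to the stationary mean $(1+\lambda/2)/(1+\lambda)=1/\gamma_1(\lambda)$.

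Weights on $[0,\tau]$ are at most $2(\tau+1)$, so the bounds also hold in expectation. The expectations are monotone in $\lambda$, and $\gamma_j$ is continuous. Checking a finite grid of rates therefore gives uniformity on $[0,M]$. ∎

### C.3 From many levels to Poisson arrivals

*Proof of Lemma 4.3.* Condition on the $M$ times chosen for each group. The membership patterns of different elements are then independent. Regard $\mathcal Q$ as a set of pairs consisting of a round and the index of a peak. For an element $i$, define
$$v_i=\max_X\Big(j|X|+\#\{(t,C)\in\mathcal Q:t\in X,\ i\in C\}\Big),$$
where $X$ ranges over the subsets of $[T_1]$ with gaps at least $d_i$. For every schedule, the left side of the lemma is at most $\sum_iv_i/(mT_1)$.

The $v_i$ are independent and bounded by a constant. There are at most $(nM+1)^{MT_1}$ choices of $\mathcal Q$. For small $c_1$, Hoeffding's inequality shows that, with high probability, $\sum_iv_i/(mT_1)$ is within $\varepsilon/2$ of its mean for all of them.

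Let $v^{(\ell)}$ denote $v_i$ for an element of level $\ell$. It remains to show that, for fixed $\mathcal Q$,
$$\frac1L\sum_\ell\frac{d^{(\ell)}}{T_1}\,\mathbb Ev^{(\ell)}\le\gamma_j(|\mathcal Q|/T_1)+\frac\varepsilon2.\tag{16}$$

For a level with delay $d$, divide $[T_1]$ into *epochs* of length $Kd$, and each epoch into *cells* of length $d/K$. The *density* of an interval is its number of requests per round. Let $\lambda_E\le M$ be the density of epoch $E$. At each level we delete two kinds of requests, both defined from the original $\mathcal Q$.

*Uneven cells.* In each cell of $E$, delete requests until at most $\lambda_Ed/K+1$ remain. Each deletion lowers $d\,\mathbb Ev^{(\ell)}$ by at most $1$.

The cell and epoch partitions of all levels form one nested chain. Consequently the $L$ functions "cell density minus epoch density" are orthogonal under the uniform measure on $[T_1]$, and their squared norms sum to at most $M^2$. By Cauchy–Schwarz, these deletions lower the left side of (16) by at most $M/\sqrt L=M/K$.

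*Spread groups.* Call a group *spread* in $E$ if two of its requests in $E$ are more than $d/K$ apart. In that case delete all its requests in $E$. An element plays at most $K$ times in $E$, so this lowers $d\,\mathbb Ev^{(\ell)}$ by at most $MK$.

A spread group either has more than $K^2$ requests in $E$, or has two consecutive requests in $E$ whose gap lies in $(d/K^3,Kd)$. These ranges are disjoint for different levels. Hence the number of spread group–epoch pairs, averaged over levels, is at most $|\mathcal Q|/K^2+|\mathcal Q|/L$. These deletions lower the left side of (16) by at most $2M^2/K$.

*The remaining requests.* Fix an epoch $E$ and an element $i$ of delay $d$. Constants in $O(\cdot)$ may now depend on $\varepsilon$ and $K$. Assign each peak still requested in $E$ to the cell of its first remaining request. For each cell, count the assigned peaks that contain $i$.

At most $MKd$ groups contribute to these counts, and they do so independently. By (5), each contributes a nonzero total with probability $O(1/d)$, and a total of at least two with probability $O(1/d^2)$. Each contribution is thus within total variation distance $O(1/d^2)$ of independent Poisson counts with the same means. The total mean in each cell is at most $\lambda_E/K+1/d$.

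Measure time in units of $d$. We can therefore couple the memberships of $i$ with a Poisson process $\Pi$ of rate $\lambda_E$ on $[0,K]$. Except with probability $O(1/d)$, the assigned peaks containing $i$ correspond to distinct points of $\Pi$ in their cells. By (5), at a further cost of $O(1/d)$ we may also assume that no round has two requests containing $i$.

Take any feasible set of plays of $i$ in $E$. It serves each peak at most once, since that peak's requests are at most $d/K$ rounds apart. Move each play that serves a request to the corresponding point of $\Pi$. It moves by at most $2/K$, so the plays remain at least $1-4/K$ apart.

Rescale time and apply Lemma 4.2. For large $K$, and then large $d_0$, the expected contribution of $E$ to $v_i$ is at most $K(\gamma_j(\lambda_E)+\varepsilon/4)$. Sum over the $T_1/(Kd)$ epochs and use the concavity of $\gamma_j$. Since $(M+2M^2)/K\le\varepsilon/4$, this proves (16). ∎

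### C.4 Hiding the planted schedule

*Proof of Lemma 4.6.* Let $\mathcal V$ be the set of all values $f_J(A)$, where $J$ is any family of at most $M$ subsets of $\mathcal A$. Then $|\mathcal V|=2^{O(k)}$.

A query and a pair $(v_0,A_0)\in\mathcal V\times2^{\mathcal A}$ define a *test*, which is a subset of $\mathcal V\times2^{\mathcal A}$.

- For a value query at $A_0$, the test consists of the pairs $(v,A_0)$ with $v>v_0$.
- For prices $p$, it consists of the pairs $(v,A)$ with $v-p(A)>v_0-p(A_0)$, together with those where equality holds and $A$ wins the tie against $A_0$.

A demand test is determined by $(v_0,A_0)$ and the signs of $2^{O(k)}$ affine functions of $p\in\mathbb R^k$. Counting the faces of this hyperplane arrangement shows that there are $2^{O(k^2)}$ tests in all.

A family *passes* a test if $(f_J(A),A)$ belongs to the test for some $A$ and some subfamily $J$ of size at most $M$. Suppose $\mathcal D\cup\mathcal H$ is regular. Given a query, let $(v_0,A_0)$ be the value and the set in its answer under $f_{\mathcal D}$. Then $\mathcal D$ fails the resulting test. By Lemma 4.1, the answer can change only if $\mathcal D\cup\mathcal H$ passes it.

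Fix a test. For a family $\mathcal C$, let $p^*(\mathcal C)$ be the probability that $\mathcal C$ together with one fresh group passes it. Split the $n$ groups of $\mathcal D$ into $M+1$ equal parts, and let $\mathcal D_{-h}$ omit part $h$. Every witness $J$ avoids some part, so
$$p^*(\mathcal D)\le\sum_hp^*(\mathcal D_{-h}).$$
Suppose $\mathcal D$ fails the test and $p^*(\mathcal D)\ge n^{-1/2}$. Then, for some $h$, we have $p^*(\mathcal D_{-h})\ge n^{-1/2}/(M+1)$, yet no group in part $h$ makes $\mathcal D_{-h}$ pass. These groups are independent of each other and of $\mathcal D_{-h}$. The probability of this event is therefore at most
$$(M+1)\exp\big(-\sqrt n/(M+1)^2\big).$$
Since $n\ge2^{c_1k}$, we can take a union bound over all tests. With high probability, every test that $\mathcal D$ fails has $p^*(\mathcal D)<n^{-1/2}$.

Finally, if $\mathcal D\cup\mathcal H$ passes a test, then so does $\mathcal D$ together with some $M$ sets of $\mathcal H$. A uniformly random choice of $M$ sets of $\mathcal H$ is distributed as a fresh group. Hence the probability of passing is at most $\binom{T_1}{M}p^*(\mathcal D)\le T_1^M/\sqrt n$. ∎
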